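# The Memory Law of Asynchronous Gossip: Optimal Consensus Distance with $k$ Momentum Buffers on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized training, gradient noise drives the workers apart and gossip pulls them back together. A²CiD² stores one extra copy of the model per worker, and this copy was observed to be worth a doubling of the communication rate. We determine what any number $k$ of copies is worth. For robustly stable linear momentum schemes with Poisson pairwise communications, we characterize the smallest noise-induced consensus distance on every weighted graph, within a factor $O(k+1)$, by an explicit function of the Laplacian spectrum. On a ring of $n$ workers we find it up to universal constants: it is $(k+1)^2n^{1/(2k+1)}$ for $k\le\log n$, and $\log^2n$ afterwards. On the two-dimensional torus, for fixed $k$, it is the $(k+1)$-fold iterated logarithm of $n$. By contrast, the gain of the published A²CiD² tuning over plain gossip on the ring tends to the constant $\sqrt2\pi/3$. Our schemes send the same messages as plain gossip. For non-convex training they combine the accelerated bias term, linear speedup, and a noise-induced drift that is only polylogarithmic in the spectral gap.

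## 1 Introduction

The performance of decentralized training is closely tied to the consensus distance, the mean squared distance between the local models and their average [2]. When every mini-batch is applied as soon as it is computed, this distance settles at a level where gossip balances fresh gradient noise. One can lower that level by communicating more, or by using local memory.

Nabli, Belilovsky and Oyallon [1] took the second route. Their momentum, A²CiD², improves the relaxation time of asynchronous gossip from $\chi_1$ to $\sqrt{\chi_1\chi_2}$, where $\chi_1$ is the inverse spectral gap and $\chi_2$ the maximal resistance. On their ring of 64 workers, this is a factor of about 14. The measured effect on the consensus distance was instead that of doubling the communications. Their bounds do not address this effect, since all their workers sample the same data and their noise term does not depend on the graph. This leaves a basic question: *in the presence of gradient noise, how much communication can a given amount of memory replace?*

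We answer it for the linear dynamics that extend A²CiD² to $k$ buffers. **(1)** We characterize the optimal consensus distance on every network, and show that buffers with plain exponential decay are nearly optimal. **(2)** We find the worst case over networks up to universal constants, for all $k$ at once. **(3)** We show that on the torus each buffer takes one more logarithm. **(4)** We compute the limiting gain of A²CiD² on the ring, which is a constant, although its single buffer can give a gain of order $n^{2/3}$. **(5)** We transfer the upper bounds to non-convex stochastic optimization.

Sec. 3.1 and 3.2 define the model and the schemes, Sec. 3.4 states the general results, and Sec. 4 applies them to the ring and the torus. All proofs are in the Appendix.

## 2 Related Work

**Accelerated asynchronous gossip.** Randomized gossip [3] was accelerated to the rate $\sqrt{\chi_1\chi_2}$ in the continuized framework [4], on which DADAO [5] and A²CiD² [1] are built. These works bound how fast a disagreement is forgotten. We study the disagreement that persistent noise sustains.

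**Noise in decentralized SGD.** Standard analyses control this disagreement through the spectral gap [6]. The whole spectrum matters [7, 9], and Takezawa, Koloskova and Stich [8] recently replaced the gap by an average over eigenvalues in the rate of decentralized SGD. That average is the synchronous analogue of our case $k=0$, and has order $n$ on the ring.

**Network coherence.** In control theory, with deterministic links, the same variance has order $n$ on the ring and $\log n$ on the torus under static, spatially invariant local feedback [10]. These orders persist with one controller state if the gains are held fixed as $n$ grows [11]; larger state dimensions are raised as an open problem in [12]. Our parameters depend on the network, as in [1], so there is no conflict with [11]. Classical momentum can also amplify noise [13].

**Several momentum buffers.** Summing buffers with geometrically spaced decay rates is the idea of aggregated momentum [14], and of the generalized Maxwell model in viscoelasticity. Yarotsky and Velikanov [15] and Yarotsky [16] describe least-squares SGD with memory through rational functions and a renewal equation for multiplicative noise. We use the same viewpoint. We also use an integral inequality of Newman [17] and the spectral embedding method of [18].

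**Notations:** $c,C>0$ are universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. For $x\in\mathbb R^{n\times d}$ with rows $x^i$, $\bar x$ is the average row and $\|\pi x\|^2=\sum_i\|x^i-\bar x\|^2$. We write $\log^{(m)}$ for the $m$-fold iterated logarithm.

**Table 1.** Order of the noise factor (Definition 3.1), with $\kappa=\sqrt{\chi_1/\chi_2}$. The ring and torus have unit edge rates, and their entries are tight.

| Scheme | Buffers | Any network, at most | Ring | 2D torus |
|---|---|---|---|---|
| Plain gossip | 0 | $\chi_2\kappa$ | $n$ | $\log n$ |
| A²CiD² as tuned in [1] | 1 | | $n$ | |
| Optimal (ours) | 1 | $\chi_2\kappa^{1/3}$ | $n^{1/3}$ | $\log\log n$ |
| Optimal (ours) | fixed $k$ | $\chi_2\kappa^{1/(2k+1)}$ | $n^{1/(2k+1)}$ | $\log^{(k+1)}n$ |
| Optimal (ours) | $\ge\log\kappa$ | $\chi_2(1+\log\kappa)^2$ | $\log^2n$ | |

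## 3 Method

### 3.1 Model of the network

We use the model of [1]. The $n$ workers form a connected graph. Worker $i$ finishes a mini-batch at the jumps of a rate-one Poisson process $N^i$. Edge $e=\{i,j\}$ communicates at the jumps of a Poisson process $M^e$ of rate $\lambda^e$. All these processes are independent.

With $b_e=e_i-e_j$, let $\Lambda=\sum_e\lambda^eb_eb_e^{\mathsf T}$, and let $\lambda_1\le\dots\le\lambda_{n-1}$ be its nonzero eigenvalues. Set
$$\chi_1=\frac1{\lambda_1},\qquad \chi_2=\frac12\max_e b_e^{\mathsf T}\Lambda^+b_e,\qquad \kappa=\sqrt{\chi_1/\chi_2}\ge1,\qquad \theta_j=\sqrt{\chi_2\lambda_j}.$$

### 3.2 Training dynamic

Worker $i$ holds a model $x^i\in\mathbb R^d$ and buffers $v^i\in\mathbb R^{k\times d}$. Initially the models agree and the buffers are zero. A **scheme with $k$ buffers** is any choice of $\alpha\in\mathbb R$, $w,\beta\in\mathbb R^k$ and $\mathcal A\in\mathbb R^{k\times k}$ in
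$$dx^i_t=w^{\mathsf T}v^i_t\,dt-\alpha\,dm^i_t+du^i_t,\qquad dv^i_t=-\mathcal Av^i_t\,dt-\beta\,dm^i_t. \tag{1}$$
Here $dm^i_t=\sum_{j\sim i}(x^i_{t-}-x^j_{t-})\,dM^{ij}_t$, and $u^i$ is the sum of the local gradient steps. In training,
$$du^i_t=-\gamma\nabla F_i(x^i_{t-},\xi)\,dN^i_t,$$
with a fresh sample $\xi$ at each jump. Only models are transmitted, and the average follows the gradient steps exactly: $d\bar x_t=d\bar u_t$.

We call a scheme **passive** if $\alpha=\frac12$, $w=\mathbf 1$, $\mathcal A=\mathrm{diag}(\eta_1,\dots,\eta_k)$, $\eta_l>0$ and $\beta_l\ge0$. Such a scheme is event-based. After an idle period $t$, a worker adds $\sum_lv_l(1-e^{-\eta_lt})/\eta_l$ to its model and multiplies each $v_l$ by $e^{-\eta_lt}$.

Plain gossip is the passive scheme with $k=0$. In the variable $v=\eta(\tilde x-x)$, the dynamic and parameters of [1] give the passive scheme with
$$k=1,\qquad \eta_1=\frac1{\sqrt{\chi_1\chi_2}},\qquad \beta_1=\frac{1-1/\kappa}{4\chi_2}. \tag{2}$$

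Our general-purpose choice is the **geometric scheme**. For $k\ge1$ and $1\le\rho\le\kappa^{1/k}$, it is the passive scheme with
$$\eta_l=\frac{\rho^{-l}}{\chi_2},\qquad \beta_l=\frac1{16\chi_2}\Big(\frac1k+\mathbf 1_{l=k}\Big). \tag{3}$$
It needs no information about the network beyond $\chi_1$ and $\chi_2$.

### 3.3 Informal explanation of the dynamic

Momentum makes each Laplacian mode oscillate, at a frequency of roughly $\theta_j/\chi_2$. A buffer damps efficiently only the modes whose frequency is close to its decay rate. The worst-case relaxation time involves the slowest mode, so one buffer suffices for it. Gradient noise excites all modes, and the buffers must then cover the whole spectrum. They also share a budget, because random communication times inject noise in proportion to $\sum_l\beta_l$.

### 3.4 Theoretical analysis

**Definition 3.1 (Noise factor).** Take $d=1$, and let $u^i$ jump by an independent centered variable of variance one at each jump of $N^i$. The noise factor of a scheme on a network is
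$$\mathcal C=\sup_{t\ge0}\tfrac1n\mathbb E\|\pi x_t\|^2 .$$

Pure gradient noise of variance $\sigma^2$ thus sustains a consensus distance $\gamma^2\sigma^2\mathcal C$. Multiplying all communication rates by a factor, and rescaling the scheme in time accordingly, divides $\mathcal C$ by that factor. A ratio of noise factors is therefore a saving in communications.

**Definition 3.2 (Robust stability).** A scheme is $\chi_2$-stable if its noise factor is finite on every network of maximal resistance at most $\chi_2$. For a network $\Lambda$ of maximal resistance $\chi_2$, let $\mathcal C_k^*(\Lambda)$ be the infimum of $\mathcal C$ over the $\chi_2$-stable schemes with $k$ buffers.

The scheme may be tailored to $\Lambda$; on the other networks it only has to avoid divergence. Plain gossip, (2) and (3) are all $\chi_2$-stable (Lemma C.2). This requirement gives $\chi_2$ its meaning in a lower bound, since an edge of negligible rate can inflate $\chi_2$ while barely affecting the dynamic.

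Our main result compares $\mathcal C^*_k$ with
$$\Phi_k(\Lambda)=1+\inf_{a_1,\dots,a_k>0}\ \frac1n\sum_{j=1}^{n-1}\Big(\theta_j^2+\sum_{l=1}^k\frac{a_l\theta_j^2}{a_l^2+\theta_j^2}\Big)^{-1}.$$

**Theorem 3.3 (Memory law on every network).** For every network and every $k\ge0$,
$$c\,\Phi_k(\Lambda)\ \le\ 1+\frac{\mathcal C_k^*(\Lambda)}{\chi_2}\ \le\ 16(k+1)\,\Phi_k(\Lambda).$$
The upper bound uses the passive schemes with $\eta_l=a_l/\chi_2$ and $\beta_l=1/(8k\chi_2)$.

In the worst case over networks, we also obtain the exact dependence on $k$. Let
$$\Psi_k(\kappa)=\min_{0\le m\le k}(m+1)^2\kappa^{1/(2m+1)}.$$
This has order $(k+1)^2\kappa^{1/(2k+1)}$ for $k\le\log\kappa$, and $(1+\log\kappa)^2$ for larger $k$.

**Theorem 3.4 (Sharp worst case).** For every network and every $k\ge0$, $\mathcal C_k^*\le C\chi_2\Psi_k(\kappa)$. On every ring with equal rates, $\mathcal C_k^*\ge c\chi_2\Psi_k(\kappa)$.

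We now turn to the minimization of $f=\frac1n\sum_if_i$.

**Assumption 3.5 (Non-convex setting).** Each $f_i$ is $L$-smooth and $f(\bar x_0)-\inf f\le\Delta$. The stochastic gradients are unbiased, and for all $i$ and $x$,
$$\mathbb E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \tfrac1n\textstyle\sum_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\zeta^2 .$$

**Theorem 3.6 (Convergence).** Under Assumption 3.5, run the geometric scheme and set
$$\chi=\chi_1\rho^{-k},\qquad \mathcal S=\chi_2\big(k^2\sqrt\rho+\kappa\rho^{-k}\big).$$
For every $T>0$ there is a constant step size such that
$$\frac1T\int_0^T\mathbb E\|\nabla f(\bar x_t)\|^2dt\le C\Bigg[\sqrt{\frac{L\Delta(\sigma^2+\zeta^2)}{nT}}+\Big(\frac{L\Delta}T\Big)^{2/3}\big(\mathcal S\sigma^2+\chi(1+\chi)\zeta^2\big)^{1/3}+\frac{L\Delta(1+\chi)}T\Bigg].$$
In particular, $k=1+\lfloor\log\kappa\rfloor$ and $\rho=\kappa^{1/k}$ give $\chi=\sqrt{\chi_1\chi_2}$ and $\mathcal S\le C\chi_2(1+\log\kappa)^2$.

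### 3.5 Interpretation and comparison with other methods

The last choice keeps the bias term of [1] and gains the factor $1/n$ in the leading term, under somewhat stronger variance assumptions. On the ring, the coefficient of $\sigma^2$ in the middle term is $O(\log^2n)$, against order $n$ for decentralized SGD in [8].

Methods that accumulate a large batch during a complete averaging phase have nearly optimal worst-case rates in their own communication models [19, 20]. Theorem 3.6 does not improve those rates. It concerns the regime of [1], in which each mini-batch is applied immediately.

## 4 Evaluation on the Ring and the Torus

Both results below are analytical; we report no experiments.

**Proposition 4.1 (The gain of A²CiD² is bounded).** On the ring with equal rates, as $n\to\infty$,
$$\frac{\mathcal C(\text{plain gossip})}{\mathcal C(\text{scheme (2)})}\longrightarrow\frac{\sqrt2\,\pi}3\approx1.48 .$$

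The proof shows that (2) lies close to the boundary of mean-square stability, where the noise of the communication times is strongly amplified. A bounded gain agrees qualitatively with the doubling observed in [1]. Definition 3.1 ignores curvature and optimizer momentum, so it is not expected to predict the measured number. By Theorem 3.4, the best gain with the same memory has order $n^{2/3}$.

**Proposition 4.2 (One logarithm per buffer).** Fix $k\ge0$. On the $\sqrt n\times\sqrt n$ torus with equal rates, for all large $n$, $\mathcal C_k^*$ equals $\chi_2\log^{(k+1)}n$ up to factors depending only on $k$.

## 5 Conclusion

Under gradient noise, the value of local memory is set by the whole Laplacian spectrum, and it can keep growing well beyond the single buffer needed for acceleration. Our lower bounds cover the robustly stable schemes of the form (1). They do not cover nonlinear rules, worker-dependent or time-varying coefficients, or messages other than the model. Whether the additional buffers pay for themselves on neural networks remains to be tested.

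# Appendix

## A Notations

Except in C.4, we choose the unit of time so that $\chi_2=1$. The ratio $\mathcal C/\chi_2$ does not depend on this choice. Then $\lambda_j=\theta_j^2$ and $b_e^{\mathsf T}\Lambda^+b_e\le2$. We write $\langle F\rangle=\frac1n\sum_{j=1}^{n-1}F(\lambda_j)$ and $\|x\|_\Lambda^2=\mathrm{Tr}(x^{\mathsf T}\Lambda x)$. Functions of $\Lambda$ act on $\mathbf 1^\perp$.

Let $H(s)=\alpha+w^{\mathsf T}(s+\mathcal A)^{-1}\beta$. Define $g_\lambda,h_\lambda$ through their Laplace transforms, together with two energies:
$$\hat g_\lambda=\frac1{s+\lambda H},\qquad \hat h_\lambda=H\hat g_\lambda,\qquad V(\lambda)=\int_0^\infty g_\lambda^2\,dt,\qquad W(\lambda)=\lambda\int_0^\infty h_\lambda^2\,dt .$$
Thus $g_\lambda(0)=1$ and $g_\lambda'=-\lambda h_\lambda$. With $\tilde M^e_t=M^e_t-\lambda^et$, variation of constants in (1) gives
$$\pi x_t=\int_0^tg_\Lambda(t-\tau)\,\pi\,du_\tau-\sum_e\int_0^th_\Lambda(t-\tau)\,b_eb_e^{\mathsf T}x_{\tau-}\,d\tilde M^e_\tau . \tag{4}$$
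Second moments are bounded on bounded time intervals, by Gronwall's lemma. In Definition 3.1 the stochastic integrals in (4) are orthogonal, so every scheme satisfies
$$\mathcal C\ge\langle V\rangle. \tag{5}$$

Finally, a real, strictly proper rational function $R$ with all its poles in $\operatorname{Re}s<0$ satisfies
$$\frac1\pi\int_{\mathbb R}\operatorname{Re}R(i\omega)\,d\omega=\lim_{s\to\infty}sR(s). \tag{6}$$

## B Technical Preliminaries

**Lemma B.1 (Resistance controls the spectrum).** We have $\theta_j\ge j/(4n)$. Hence, for every nonincreasing $F\ge0$,
$$\frac1n\sum_jF(\theta_j)\le4\int_0^1F\big(\max(\theta,1/\kappa)\big)\,d\theta .$$

*Proof.* Cut an Euler tour of a spanning tree into $\lceil j/2\rceil$ nearly equal pieces, and assign each worker to the piece of its first visit. This gives at most $\lceil j/2\rceil$ sets of graph diameter at most $4n/j$. Effective resistance is a metric, so their resistance diameter is at most $8n/j$.

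Let $\varphi_1,\dots,\varphi_j$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_j$. For $i,i'$ in the same set,
$$\sum_{l\le j}\big(\varphi_l(i)-\varphi_l(i')\big)^2\le\lambda_j(e_i-e_{i'})^{\mathsf T}\Lambda^+(e_i-e_{i'})\le8n\lambda_j/j .$$
Let $P$ project on the vectors that are constant on each set. Since $P\mathbf 1=\mathbf 1$, we have $\sum_l\|P\varphi_l\|^2\le\lceil j/2\rceil-1\le j/2$. Therefore $j/2\le\sum_l\|\varphi_l-P\varphi_l\|^2\le8n^2\lambda_j/j$. The second claim also uses $\theta_j\ge1/\kappa$. ∎

In the next two lemmas, $\delta(z)=zQ(z^2)/P(z^2)$, where $P,Q$ are real polynomials of degree at most $k$.

**Lemma B.2 (Envelope).** If $|\delta(t)|\le2\max(1,t)$ for all $t>0$, there are $a_1,\dots,a_k>0$ such that
$$|\delta(t)|\le C\Big(t+\sum_l\frac{a_lt}{a_l^2+t^2}\Big)\qquad\text{for all }t>0 .$$

*Proof.* The function $\delta$ is odd and has no real pole. It thus has at most $k$ poles $p_l$ in the upper half-plane, counted with multiplicity. Put $a_l=|p_l|$; if there are fewer than $k$, pad the list at the end of the proof.

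The function $\frac{\delta(z)}{z+i}\prod_l\frac{z-p_l}{z-\bar p_l}$ is bounded and holomorphic in the upper half-plane, and has modulus at most 2 on $\mathbb R$. By the maximum principle and oddness,
$$|\delta(z)|\le2(1+|z|)\prod_l\frac{|z|+a_l}{\big||z|-a_l\big|}\qquad(z\in\mathbb C).$$

Fix $t>0$, and set $A=\sum_{a_l\le t}a_l$ and $B=1+\sum_{a_l>t}1/a_l$. It suffices to show $|\delta(t)|\le C(A/t+Bt)$. If $A/t+Bt\ge1/6$, this follows from the hypothesis.

Otherwise, consider the annulus $3A\le|z|\le1/(3B)$, which is a disc if $A=0$. Since $\frac{1+x}{1-x}\le e^{3x}$ on $[0,\frac13]$, the product is at most $e^2$ there, and so $|\delta|\le3e^2$. The Laurent series of $\delta$ has no constant term, because $\delta$ is odd. Cauchy's estimates give
$$|\delta(t)|\le3e^2\sum_{m\ge1}\big[(3A/t)^m+(3Bt)^m\big]\le18e^2(A/t+Bt).\qquad∎$$

**Lemma B.3 (Level sets).** Suppose $\delta>0$ on $(0,\infty)$. Let $\nu(dt)=dt/t$ and $D=2k+1$. For $0<A\le B$,
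$$\nu\{t>0:A\le\delta(t)\le B\}\le D\big(\log(B/A)+C\big).$$

*Proof.* For $y>0$ we have $\frac{y+\delta(t)}{y-\delta(t)}=\frac{N(-t)}{N(t)}$, where $N(t)=yP(t^2)-tQ(t^2)$ has degree at most $D$. As in [17], each root $p$ contributes at most $\log\frac{t+|p|}{|t-|p||}$ to the logarithm of the modulus, and this has $\nu$-integral at most $\pi^2/2$.

Let $\mu$ be the image of $\nu$ under $\log\delta$, and let $\phi(x)=\frac2{\pi^2}\log\coth\frac{|x|}2$. Then $\phi$ is a probability density with tails $O(e^{-|x|})$, and we have just shown that $\mu*\phi\le D$ everywhere. In particular, $\mu$ gives mass at most $CD$ to every unit interval. For $I=[\log A,\log B]$,
$$D|I|\ge\int_I\mu*\phi\ge\mu(I)-C\int_Ie^{-\operatorname{dist}(x,\partial I)}\mu(dx)\ge\mu(I)-CD.\qquad∎$$

## C Proofs of the Main Results

### C.1 Upper bounds for passive schemes

For a passive scheme, $H(s)=\frac12+\sum_l\frac{\beta_l}{s+\eta_l}$. Put $\beta_*=\sum_l\beta_l$, and define the increasing function
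$$\Gamma(\lambda)=\frac\lambda2+\sum_l\frac{\beta_l\eta_l\lambda}{\eta_l^2+\lambda}.$$

**Lemma C.1 (One mode).** A passive scheme satisfies $V\le1/\lambda$, $|\hat g_\lambda(i\omega)|\le2/\lambda$ and $W\le\frac14+\beta_*V$. If $\beta_*\le\frac18$, then also $V\le1/\Gamma$ and $|\hat g_\lambda(i\omega)|\le2/\Gamma$.

*Proof.* The function $Z=s+\lambda H$ has real part at least $\lambda/2$ on $\operatorname{Re}s\ge0$. So $g=g_\lambda$ decays exponentially and $|\hat g|\le2/\lambda$. On the imaginary axis $|\hat g|^2=\operatorname{Re}\hat g/\operatorname{Re}Z$. Plancherel's identity and (6) then give $V\le1/\lambda$.

Next, $g'=\sum_lv_l-\frac\lambda2g$, where $v_l'=-\eta_lv_l-\beta_l\lambda g$ and $v_l(0)=0$. From $\int v_lv_l'=0$ we get $\int gv_l\le0$. Integrating by parts,
$$\lambda W=\int g'^2=\frac\lambda4-\sum_l\int gv_l'=\frac\lambda4+\sum_l\eta_l\int gv_l+\beta_*\lambda V\le\frac\lambda4+\beta_*\lambda V .$$

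Now let $\beta_*\le\frac18$ and $\theta=\sqrt\lambda$, so that $\Gamma\le\theta^2/2+\theta/16$. For $|\omega|\le\theta$ we have $\operatorname{Re}Z(i\omega)\ge\Gamma$. For $|\omega|\ge\theta$ we have $|\operatorname{Im}Z(i\omega)|\ge|\omega|-\lambda\beta_*/|\omega|\ge\frac78|\omega|$. Together with $\operatorname{Re}Z\ge\lambda/2$, these give $|Z|\ge\Gamma/2$. Splitting the Plancherel integral at $|\omega|=\theta$ gives $V\le\frac1{2\Gamma}+\frac1{2\theta}$. If $\theta\le1$, then $\Gamma\le\theta$ and so $V\le1/\Gamma$. If $\theta\ge1$, then $\Gamma\le\lambda$ and $V\le1/\lambda\le1/\Gamma$. ∎

It follows that, for every edge,
$$b_e^{\mathsf T}V(\Lambda)b_e\le2,\qquad b_e^{\mathsf T}W(\Lambda)b_e\le\tfrac12+2\beta_* . \tag{7}$$

In the next two lemmas, the input martingales are square integrable and share no jumps with the $M^e$.

**Lemma C.2 (Noise input).** Passive schemes with $\beta_*<\frac14$ are $1$-stable. If $\beta_*\le\frac18$ and the $u^i$ are orthogonal martingales, each of variance at most $\varsigma^2$ per unit time, then
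$$\tfrac1n\mathbb E\|\pi x_t\|^2\le2\varsigma^2\big(1+\langle1/\Gamma\rangle\big).$$

*Proof.* Let $\epsilon=\sup_{\tau\le t}\max_e\mathbb E\|b_e^{\mathsf T}x_\tau\|^2$. We have
$$\sum_{e'}\lambda^{e'}\int_0^\infty(b_e^{\mathsf T}h_\Lambda b_{e'})^2\,d\tau=b_e^{\mathsf T}W(\Lambda)b_e .$$
Itô's isometry in (4), with (7), yields $\epsilon\le2\varsigma^2+(\frac12+2\beta_*)\epsilon$. A second use of the isometry yields
$$\tfrac1n\mathbb E\|\pi x_t\|^2\le\varsigma^2\langle V\rangle+\epsilon\langle W\rangle .$$
We only used $b_e^{\mathsf T}\Lambda^+b_e\le2$, so stability follows. For $\beta_*\le\frac18$ we get $\epsilon\le8\varsigma^2$, and Lemma C.1 concludes. ∎

**Lemma C.3 (General input).** Let $\beta_*\le\frac18$ and $\chi'=1/\Gamma(\lambda_1)$. If $du=z_t\,dt+d\mathcal M_t$, with $z$ adapted and $\mathcal M$ a martingale started at zero, then
$$\mathbb E\int_0^T\|\pi x\|^2\le C\mathcal I,\qquad\text{where }\ \mathcal I=\chi'^2\,\mathbb E\int_0^T\|\pi z\|^2+\chi'\,\mathbb E\|\mathcal M_T\|^2 .$$

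*Proof.* Note that $\chi'\ge1$, since $\lambda_1\le1$. Write (4) as $\pi x=y-\tilde y$. Lemma C.1 gives $|\hat g|\le2\chi'$, $\lambda|\hat g|^2\le4\chi'$, $V\le\chi'$ and $\lambda V\le1$ on the spectrum. Apply Plancherel's identity to the drift and Itô's isometry to $\mathcal M$. With all integrals over $[0,T]$,
$$\mathbb E\int\|y\|^2\le C\mathcal I,\qquad \mathbb E\int\|y\|_\Lambda^2\le C\mathcal I/\chi' .$$
By the isometry and (7), $\mathbb E\int\|\tilde y\|_\Lambda^2\le\frac34\mathbb E\int\|x\|_\Lambda^2$. The triangle inequality then gives $\mathbb E\int\|x\|_\Lambda^2\le C\mathcal I/\chi'$. Finally,
$$\mathbb E\int\|\tilde y\|^2\le\max_eb_e^{\mathsf T}\Lambda^+W(\Lambda)b_e\cdot\mathbb E\int\|x\|_\Lambda^2\le\Big(\frac12+\frac{\chi'}4\Big)\frac{C\mathcal I}{\chi'}\le C\mathcal I.\qquad∎$$

**The geometric scheme.** Here $\beta_*=\frac18$. Put $\eta_0=1$. On $[\eta_l,\eta_{l-1}]$,
$$\Gamma(\theta^2)\ge\frac1{32k}\Big(\eta_l+\frac{\theta^2}{\eta_{l-1}}\Big),$$
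so this interval contributes at most $16\pi k\sqrt\rho$ to $\int d\theta/\Gamma$. For $\theta\le\eta_k$ we have $\Gamma(\theta^2)\ge\theta^2/(32\eta_k)$. Since $\eta_k\ge1/\kappa$, Lemma B.1 gives
$$\langle1/\Gamma\rangle\le C\big(k^2\sqrt\rho+\kappa\rho^{-k}\big),\qquad \chi'\le32\kappa^2\rho^{-k}. \tag{8}$$

### C.2 Constraints on every stable scheme

Fix a $1$-stable scheme with $k$ buffers. We study its damping profile
$$\delta(\theta)=\frac1{\theta V(\theta^2)},\qquad\theta>0 .$$

Every $\lambda>0$ is an eigenvalue of a path whose edges have a common rate at least $\frac12$, and such a path has $\chi_2\le1$. By (5), $V(\lambda)<\infty$ for all $\lambda>0$.

Write $H=q/p$ in lowest terms, with $p$ monic of degree $m\le k$. Then $\hat g_\lambda=p/\Pi$, with $\Pi=sp+\lambda q$, is also in lowest terms. Hence all roots of $\Pi$ have negative real part, for every $\lambda>0$. In particular $q(0)\ne0$.

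It follows that $H(s)/s$ takes no negative real value on $\operatorname{Re}s\ge0$. By the open mapping theorem, it also omits $0$ and $\infty$ on $\operatorname{Re}s>0$. So the principal root
$$Y(s)=\sqrt{H(s)/s}$$
is holomorphic there, with $\operatorname{Re}Y>0$. It is positive on the positive axis, and $Y(0+)=\infty$.

**Lemma C.4 (Rationality).** We have $\delta(\theta)=\theta Q(\theta^2)/P(\theta^2)$ for real polynomials $P,Q$ of degree at most $k$.

*Proof.* The linear map $y\mapsto\Pi(s)y(-s)+\Pi(-s)y(s)$ sends real polynomials of degree at most $m$ to even polynomials of degree at most $2m$. It is injective, because $\Pi(s)$ and $\Pi(-s)$ are coprime. By dimension it is bijective.

Let $y$ be the preimage of $p(s)p(-s)$. On the imaginary axis $|\hat g_\lambda|^2=2\operatorname{Re}(y/\Pi)$, so by (6), $V(\lambda)$ is the coefficient of $s^m$ in $y$. The matrix of the map has size $m+1$ and entries affine in $\lambda$. Its row for the constant coefficient is $(2\lambda q(0),0,\dots,0)$. Cramer's rule gives $V=P(\lambda)/(\lambda Q(\lambda))$, with degrees at most $m$. ∎

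**Lemma C.5 (Speed limit).** We have $Y(1)\le1$ and $0<\delta(\theta)\le2\max(1,\theta)$.

*Proof.* For $\lambda\ge1$, take two workers joined at rate $\lambda/2$, so that $\chi_2=1/\lambda\le1$. By (4), the bounded function $\epsilon(t)=\mathbb E(x^1_t-x^2_t)^2$ satisfies
$$\epsilon(t)=2\int_0^tg_\lambda^2+2\lambda\int_0^th_\lambda(\tau)^2\epsilon(t-\tau)\,d\tau .$$
By Fatou's lemma, $\ell=\liminf\epsilon$ satisfies $\ell\ge2V+2W\ell$. Thus $W(\lambda)<\frac12$. From $1=-2\int g_\lambda g_\lambda'\le2\sqrt{\lambda VW}$ we get $V\ge1/(2\lambda)$, which is the claim for $\theta\ge1$.

By Cauchy–Schwarz, $\frac{Y(1)^2}{1+Y(1)^2}=\hat h_1(1)\le\sqrt{W(1)/2}\le\frac12$, so $Y(1)\le1$. For $\theta\le1$, Harnack's inequality in the half-plane gives $Y(\theta)\le1/\theta$. By Cauchy–Schwarz again,
$$V(\theta^2)\ge2\theta\,\hat g_{\theta^2}(\theta)^2=\frac2{\theta\,(1+\theta^2Y(\theta)^2)^2}\ge\frac1{2\theta}.\qquad∎$$

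**Lemma C.6 (Damping budget).** We have $\int_0^1\delta(\theta)\,d\theta/\theta\le C$.

*Proof.* With $y=1/\theta$, the integral equals $\int_1^\infty dy/V(y^{-2})$. Fix $y\ge1$, and choose $a\in(0,1]$ with $Y(a)=y$. Put $S=y^2/(Y^2+y^2)$, so that
$$2\pi V(y^{-2})=\int|S(i\omega)|^2\,\omega^{-2}\,d\omega .$$
Consider the harmonic function
$$U=\operatorname{Re}\frac{yY}{Y^2+y^2}=\frac{y\,(|Y|^2+y^2)\operatorname{Re}Y}{|Y^2+y^2|^2}.$$
It is bounded, because the rational function $Y^2/(Y^2+y^2)^2$ has no pole in the closed right half-plane or at infinity. Also $U(a)=\frac12$.

Where $|Y|\ge5y$ we have $U\le\frac14$, and elsewhere $U\le26|S|^2\operatorname{Re}Y/y$. Poisson's formula at $a$ gives
$$\frac14\le\frac{26}{\pi y}\int\frac a{a^2+\omega^2}\,|S|^2\operatorname{Re}Y\,d\omega ,$$
where $Y$ is evaluated at $i\omega$. Apply Cauchy–Schwarz and $\frac{a^2\omega^2}{(a^2+\omega^2)^2}\le\frac1{1+\omega^2}$ to obtain
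$$\frac1{V(y^{-2})}\le C\int\frac{(\operatorname{Re}Y)^2}{1+\omega^2}\,\frac{y^2}{|Y^2+y^2|^2}\,d\omega .$$
For $\operatorname{Re}Y>0$ one has $\int_0^\infty y^2|Y^2+y^2|^{-2}dy=\pi/(4\operatorname{Re}Y)$. Integrating in $y$, and using the Herglotz representation of the positive harmonic function $\operatorname{Re}Y$,
$$\int_1^\infty\frac{dy}{V(y^{-2})}\le C\int\frac{\operatorname{Re}Y(i\omega)}{1+\omega^2}\,d\omega\le C\pi Y(1)\le C\pi.\qquad∎$$

### C.3 Combining the bounds

**Proof of Theorem 3.3.** For the upper bound, apply Lemma C.2 to the stated passive schemes. For the lower bound, take any stable scheme. Lemmas C.4, C.5 and B.2 give $a_1,\dots,a_k$ such that, for all $\theta>0$,
$$\frac1{V(\theta^2)}=\theta\,\delta(\theta)\le C\Big(\theta^2+\sum_l\frac{a_l\theta^2}{a_l^2+\theta^2}\Big).$$
By (5), $\mathcal C\ge c(\Phi_k-1)$. ∎

**Proof of Theorem 3.4, upper bound.** For $1\le m\le k$, use the geometric scheme with $m$ buffers and $\rho=\kappa^{2/(2m+1)}$. Lemma C.2 and (8) give $\mathcal C\le Cm^2\kappa^{1/(2m+1)}$. For $m=0$, Lemmas C.2 and B.1 give $\mathcal C\le C\kappa$. ∎

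**Proof of Theorem 3.4, lower bound.** The ring with $\chi_2=1$ has rate $r=\frac{n-1}{2n}$, and $\kappa\le n$. For bounded $n$ the claim follows from (5) and Lemma C.5, so let $n$ be large.

Set $t_j=2\sqrt r\sin(\pi j/n)$ for $1\le j\le J=\lfloor n/4\rfloor$. The $t_j^2$ are eigenvalues, and
$$t_j\le\min(1,5j/n),\qquad \log(t_{j+1}/t_j)\le1/j,\qquad t_J\ge1-C/n .$$
Fix a stable scheme with noise factor $\mathcal C$, and let $D=2k+1$.

*Few buffers.* By (5), $\sum_{j\le J}\frac1{j\,\delta(t_j)}\le5\mathcal C$. If an interval $[t_j,t_{j+1})$ meets $\{\delta<A\}$, then either $\delta(t_j)<A$, or the interval contains one of the at most $D$ solutions of $\delta=A$. Hence
$$\nu\big(\{\delta<A\}\cap[t_1,t_J]\big)\le5A\mathcal C+D .$$
Lemma C.6 gives $\nu(\{\delta>B\}\cap(0,1])\le C/B$. Take $A=D/\mathcal C$ and $B=1/D$. The remaining set $\{A\le\delta\le B\}$ is empty or is bounded by Lemma B.3. Since $\nu([t_1,t_J])\ge\log n-C$, we obtain, for a universal $C_1$,
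$$\log n\le C_1D+D\max\big(0,\log(\mathcal C/D^2)\big).$$
If $C_1D<\log n$, this forces $\mathcal C\ge e^{-C_1}D^2n^{1/D}\ge c\Psi_k(\kappa)$.

*Many buffers.* If $C_1D\ge\log n$, then $\Psi_k(\kappa)\le C\log^2n$. It remains to show $\mathcal C\ge c\log^2n$.

Let $s=1/n+i\omega$ with $|\omega|\le1$. Put $K=1/Y(s)$ and $S_\theta=K^2/(K^2+\theta^2)=s\,\hat g_{\theta^2}(s)$. Harnack's inequality for $\operatorname{Re}(1/Y)$, with $Y(1)\le1$, gives $\operatorname{Re}K\ge c/n$. Hence
$$\big|\partial_\theta\log|S_\theta|\big|\le2/\operatorname{Re}K\le Cn .$$
Every point of $[0,1]$ is within $C/n$ of some $t_j$, so
$$\frac1n\sum_{j\le J}|S_{t_j}|^2\ge c\int_0^1|S_\theta|^2d\theta\ge\frac c{1+\operatorname{Re}Y}.$$
To check the last inequality, note that $|S_\theta|\ge\frac15$ on $[0,1]$ if $|K|\ge\frac12$. If $|K|<\frac12$, the integral over $(0,\infty)$ equals $\pi/(4\operatorname{Re}Y)$, while the part over $(1,\infty)$ is at most $|K|^4\le1/(8\operatorname{Re}Y)$.

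The Herglotz representation on $\operatorname{Re}s>1/n$ gives $\int_{-1}^1\operatorname{Re}Y\,d\omega\le2\pi Y(1+1/n)\le C$. Use (5), Plancherel's identity for $e^{-t/n}g_\lambda(t)$, and Cauchy–Schwarz:
$$\mathcal C\ge c\int_{-1}^1\frac{d\omega}{|s|^2(1+\operatorname{Re}Y)}\ge c\Big(\int_{-1}^1\frac{d\omega}{|s|}\Big)^2\ge c\log^2n.\qquad∎$$

### C.4 Non-convex convergence and choice of the step size

We return to the original unit of time, and define
$$X=\frac1{nT}\mathbb E\int_0^T\|\pi x_t\|^2dt,\qquad G=\frac1T\mathbb E\int_0^T\|\nabla f(\bar x_t)\|^2dt .$$
Let $\mathbf g_t$ have rows $\nabla f_i(x^i_t)$. Assumption 3.5 gives
$$\|\pi\mathbf g\|^2\le2L^2\|\pi x\|^2+2n\zeta^2,\qquad \|\mathbf g\|^2\le3\big(L^2\|\pi x\|^2+n\zeta^2+n\|\nabla f(\bar x)\|^2\big).$$

Split the input as
$$du^i=-\gamma(\nabla F_i-\nabla f_i)\,dN^i+\big[-\gamma\nabla f_i\,dt-\gamma\nabla f_i\,(dN^i-dt)\big].$$
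The dynamic (1) is pathwise linear in its input, so $\pi x$ is the sum of the two corresponding responses. Apply Lemma C.2 to the first. Apply Lemma C.3, whose inequality is invariant under a change of time unit, to the second. With (8),
$$X\le C\gamma^2\big[\mathcal S\sigma^2+\chi^2(L^2X+\zeta^2)+\chi(L^2X+\zeta^2+G)\big].$$
For $\gamma\le c/(L(1+\chi))$ with $c$ small enough, this becomes
$$X\le C\gamma^2(E+\chi G),\qquad E=\mathcal S\sigma^2+\chi(1+\chi)\zeta^2. \tag{9}$$

At a jump of $N^i$, the average moves by $-\frac\gamma n\nabla F_i$. By smoothness,
$$\frac d{dt}\mathbb Ef(\bar x)\le\mathbb E\Big[-\frac\gamma2\|\nabla f(\bar x)\|^2+\frac{\gamma L^2}{2n}\|\pi x\|^2+\frac{L\gamma^2}{2n}\Big(\sigma^2+\frac{\|\mathbf g\|^2}n\Big)\Big].$$
Integrate, insert (9), and absorb the terms in $G$ by decreasing $c$:
$$G\le C\Big[\frac\Delta{\gamma T}+\frac{L\gamma(\sigma^2+\zeta^2)}n+L^2\gamma^2E\Big].$$
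Theorem 3.6 follows with
$$\gamma=\min\bigg\{\frac c{L(1+\chi)},\ \sqrt{\frac{n\Delta}{LT(\sigma^2+\zeta^2)}},\ \Big(\frac\Delta{L^2TE}\Big)^{1/3}\bigg\}.\qquad∎$$

## D Computations on the Ring and the Torus

### D.1 Proof of Proposition 4.1

With $r=\frac{n-1}{2n}$, the eigenvalues are $4r\sin^2(\pi j/n)$. Hence
$$\langle1\rangle=\langle\lambda\rangle=2r,\qquad \langle1/\lambda\rangle=\frac{n+1}6,\qquad \kappa\sim\frac n{\sqrt2\,\pi}.$$
By symmetry, $\mathbb E(b_e^{\mathsf T}x_t)^2$ is the same for all edges, and equals $\mathbb E\|x_t\|_\Lambda^2/(nr)$. By (4), it solves a renewal equation with a nonnegative kernel and a nondecreasing source. It therefore increases to a limit $\epsilon$, which is finite by Lemma C.2. Passing to the limit in the isometry,
$$r\epsilon=\langle\lambda V\rangle+\epsilon\langle\lambda W\rangle,\qquad \mathcal C=\langle V\rangle+\epsilon\langle W\rangle. \tag{10}$$

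For plain gossip, $V=1/\lambda$ and $W=\frac14$. Thus $\epsilon=4$ and $\mathcal C\sim n/6$.

For (2), we have $\eta_1=1/\kappa$ and $\beta_1=(1-\eta_1)/4$. A stable transfer function $\frac{y_1s+y_0}{s^2+z_1s+z_0}$ has squared $L^2$ norm $\frac{y_1^2z_0+y_0^2}{2z_0z_1}$. With $B=\beta_1+\eta_1/2$, this gives
$$V=\frac{1+\eta_1^2/(B\lambda)}{\lambda+2\eta_1},\qquad W=\frac14+\frac{\beta_1}{\lambda+2\eta_1}.$$
Let $\Theta=\langle(\lambda+2\eta_1)^{-1}\rangle$. Since $\lambda_j\asymp(j/n)^2$ and $\eta_1\asymp1/n$, we have $\Theta\asymp\sqrt n$. Consequently $\langle\lambda V\rangle\to1$ and $\langle V\rangle=O(\sqrt n)$. Moreover,
$$\langle W\rangle=\frac r2+\beta_1\Theta,\qquad r-\langle\lambda W\rangle=\eta_1\Big(\frac r2+2\beta_1\Theta\Big).$$
By (10), $\mathcal C\sim\kappa/2\sim n/(2\sqrt2\,\pi)$. The ratio tends to $\sqrt2\pi/3$. ∎

### D.2 Proof of Proposition 4.2

On the torus with $\chi_2=1$, the edge rate has order one, and counting lattice points in a disc gives $\lambda_j\asymp j/n$. Hence $\Phi_k\asymp1+\inf_aI(a)$, where
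$$I(a)=\int_{1/n}^1\frac{d\lambda}{\lambda+\sum_{l=1}^k\min(a_l,\lambda/a_l)} .$$
Clipping each $a_l$ to $[1/n,1]$ cannot increase $I$. We may thus assume $1=a_0\ge a_1\ge\dots\ge a_{k+1}=1/n$.

*Upper bound.* For $\lambda\le a_{l-1}^2$, the denominator is at least $\lambda/a_{l-1}$. Splitting the integral at the points $a_l^2$ gives $I\le2\sum_{l=1}^{k+1}a_{l-1}\log(1/a_l)$. The choice $a_l=1/\log^{(k+1-l)}n$ for $1\le l\le k$ yields $I\le2\log^{(k+1)}n+2k$.

*Lower bound.* For $\lambda\ge a_l$, the denominator is at most $(k+1)\lambda/a_{l-1}$. With $E=(k+1)I$, integration over $[a_l,1]$ gives $1/a_l\le\exp(E/a_{l-1})$ for $1\le l\le k+1$. Since $2E\le e^E$, it follows that
$$2E/a_l\le\exp(2E/a_{l-1}).$$
Iterating from $a_0=1$ shows that $2En$ is at most the $(k+1)$-fold exponential of $2E$. The denominator in $I$ is at most $k+1$, so $2E\ge1$. Therefore $2(k+1)I\ge\log^{(k+1)}n$.

Theorem 3.3 now gives the result for large $n$. ∎
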